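# Cancellation in real CP decompositions of noisy-threshold models

Claude

*Autonomous unpublished manuscript*

## Abstract

A CP tensor decomposition represents a noisy-threshold model with $k$ parents by about $k$ rank-one terms. Vomlel and Tichavský observed that their real decompositions become ill-conditioned as $k$ grows. We determine how far this can be repaired without complex numbers.

The cancellation of an exact decomposition is the largest sum of absolute values of its terms in one entry. For the majority function, the least cancellation of a real decomposition with $e^{o(k)}$ terms, symmetric or not, is $(e^{2G/\pi}+o(1))^k$, and $k$ terms attain this rate. Here $G$ is Catalan's constant and $e^{2G/\pi}=1.7916\ldots$. Polynomial cancellation requires $2^k/k^{O(1)}$ real terms, whereas $k+1$ complex terms give $O(\log k)$.

We also find the optimal rate when every parent has its own noise. This requires uniformly invertible noise matrices and a threshold $\ell$ that lies in the range of expected counts, with $\ell/k$ bounded away from 0 and 1. Finally, in any fixed dimension, a real decomposition of a symmetric tensor with subexponentially many terms can be made symmetric while the sum of the norms of its terms grows only by a subexponential factor.

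*Keywords:* Bayesian networks, Noisy-threshold models, CP tensor decomposition, Numerical stability, Lower bounds

## 1. Introduction

The conditional probability table (CPT) of a binary variable with $k$ binary parents has $2^k$ parameters. Exact inference in Bayesian networks with large parent sets therefore depends on structure inside the CPTs. Díez and Galán [1] factorized the noisy-max with one auxiliary variable. Savicky and Vomlel [2] identified such factorizations with CP decompositions, that is, with sums of rank-one tensors. Each term corresponds to one state of the auxiliary variable.

Vomlel and Tichavský [3] decomposed the threshold and exactly $\ell$-out-of-$k$ functions into at most $k$ real terms. They proved that, apart from border cases, real symmetric decompositions need at least $k-1$ terms. Their real terms have both signs and come from ill-conditioned Vandermonde systems. They proposed optimizing the nodes numerically, and passing to complex numbers for large $k$. This leaves open whether better nodes, more terms, or non-symmetric terms could make the real method stable.

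Several earlier results bear on this question. Gautschi and Inglese [4] and Beckermann [5] proved exponential lower bounds on condition numbers of real Vandermonde matrices. The constant $e^{2G/\pi}$ is Beckermann's optimal rate for scaled Vandermonde matrices. These bounds concern the worst right-hand side of a linear system, and that system describes only symmetric decompositions. Agrachev, Kozhasov and Uschmajew [6] showed that the real part of $(1,\mathrm i)^{\otimes k}$ is extremal for Euclidean tensor norms.

For the Euclidean nuclear norm, symmetric decompositions are optimal [7]. For other real norms this fails by an exponential factor, even in dimension two [8]. Thus a lower bound for symmetric decompositions does not transfer automatically. Our bounds must use the number of terms as well.

For the majority function the outcome is as follows.

| Domain | Number of terms allowed | Least cancellation |
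|---|---|---|
| complex | $k+1$ | $O(\log k)$, by the formulas of [3] |
| real | from $k$ to $e^{o(k)}$ | $(1.7916\ldots+o(1))^k$ |
| real | any $r$ | at least $\sqrt{2^k/(8k^2r)}$ |
| real | $2^k$ | $1$ |

Section 2 defines cancellation. Section 3 contains the main result, the optimal rate for short real decompositions. Section 4 treats decompositions of arbitrary length, and Section 5 treats general symmetric tensors. The longer proofs are in the appendices.

## 2. Cancellation in a CP decomposition

For $x\in\{0,1\}^k$, let $|x|$ be the number of ones in $x$. The tensors $\mathcal S(\ell,k)$ and $\mathcal T(\ell,k)$ are the indicators of $|x|=\ell$ and $|x|\ge\ell$. Majority is $\mathcal T(\lceil k/2\rceil,k)$. We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the bilinear pairing, and $p[\nu]$ for the coefficient of $z^\nu$ in a polynomial $p$. Logarithms are natural.

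**Definition 1.** The *cancellation* of a decomposition
$$\mathcal A=\sum_{j=1}^r\mathcal A_j,\qquad \mathcal A_j=\psi_{j1}\otimes\dots\otimes\psi_{jk},\tag{1}$$
and its *weight* with respect to norms $N_1,\dots,N_k$ are
$$\kappa=\max_x\sum_j|\mathcal A_j(x)|,\qquad W=\sum_j\prod_iN_i(\psi_{ji}).$$

Suppose each term is multiplied by a factor $1+\epsilon_j$ with $|\epsilon_j|\le\epsilon$. The largest possible error in an entry is then exactly $\epsilon\kappa$. In this sense the decomposition costs $\log_2\kappa$ bits of precision.

**Example 1.** In [3, Proposition 2], $\mathcal S(\ell,k)$ is written as a sum of $k$ complex terms whose entries have modulus $1/k$. Hence $\kappa=1$. The decomposition of $\mathcal T(\ell,k)$ given there has
$$\kappa\le2+\frac1k\sum_{m=1}^{k-1}\frac1{\sin(\pi m/k)}=O(\log k).$$

In a noisy model the function is applied to noisy copies $X_i'$ of the parents $X_i$. Let $M_i(x,x')=P(X_i'=x'\mid X_i=x)$, and assume that $M_i$ is invertible. The decompositions of the noisy CPT are then exactly those obtained from (1) by replacing each $\psi_{ji}$ with $M_i\psi_{ji}$.

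We may therefore keep the deterministic tensor and put the noise into the norms. We use two choices:
$$N_i(\psi)=\max_x|(M_i\psi)_x|,\tag{2}$$
$$N_i(\psi)=\sum_x\pi_i(x)\,|(M_i\psi)_x|.\tag{3}$$
With (2), the cancellation of the noisy decomposition lies between $W/r$ and $W$. With (3), $W$ is the expected sum of absolute values of its terms when the parents are independent with priors $\pi_i$.

**Definition 2.** A norm $N$ on $\mathbb R^2$ is *$\delta$-regular* if $N(\psi)=|\langle f,\psi\rangle|+|\langle g,\psi\rangle|$ for some $f,g\in\mathbb R^2$, and
$$N(1,1)=1,\qquad \delta\|\psi\|\le N(\psi)\le\|\psi\|.$$

Norm (2) is regular with $\delta=|\det M_i|/2$. For a positive prior, norm (3) is regular with $\delta=|\det M_i|\min_x\pi_i(x)$. Both facts follow from $2\max(|a|,|b|)=|a+b|+|a-b|$ and $|\det M_i|\,\|\psi\|_1\le\|M_i\psi\|_1$.

## 3. Short decompositions in the real domain

For nonreal $z$, let
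$$\omega_z(dt)=\frac{|\operatorname{Im}z|}{\pi|t-z|^2}\,dt$$
be the Poisson measure on $\mathbb R$. For real $z$, let $\omega_z$ be the unit mass at $z$. Define
$$h_i(z)=\int\log N_i(1,t)\,\omega_z(dt),$$
$$F(s)=\sup_{|z|=e^s}\sum_{i=1}^kh_i(z)-\ell s,\qquad \Gamma=\inf_{s\in\mathbb R}F(s).$$
Poisson integrals of this kind describe the growth of forms that are bounded on a planar ball; see Baran [9].

**Proposition 1.** *For every $\delta>0$ there is a constant $C$ with the following property. Let $N_1,\dots,N_k$ be $\delta$-regular and let $\delta k\le\ell\le(1-\delta)k$. In the real domain:*

*(A) $\mathcal S(\ell,k)$ has a decomposition with $k$ terms and $W\le Cke^\Gamma$, and $\mathcal T(\ell,k)$ has one with $k$ terms and $W\le Ck^2\max(1,e^\Gamma)$;*

*(B) every decomposition of either tensor into $r$ terms satisfies*
$$W\ge\exp\Big(\Gamma-C\sqrt{k\log(kr)}\Big).$$

Parts (A) and (B) are proved in Appendices B and C. For the lower bound we contract the tensor with random Cauchy vectors. With high probability, no term of a short decomposition contributes much more than its weight. The tensor itself contributes a coefficient of a real-rooted polynomial, and we show that this coefficient can be made about as large as $e^\Gamma$.

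### 3.1. Deterministic models

**Corollary 1.** *Let $\delta k\le\ell\le(1-\delta)k$ and $k\le r\le2^k$. The least cancellation of a real decomposition of $\mathcal S(\ell,k)$ or $\mathcal T(\ell,k)$ with at most $r$ terms is*
$$\exp\Big(k\gamma(\ell/k)+O_\delta\big(\sqrt{k\log r}\big)\Big),\qquad \gamma(\alpha)=\int_0^\alpha\log\cot\frac{\pi t}2\,dt.$$
*In particular, $\gamma(1/2)=2G/\pi$.*

*Proof.* Use the maximum norm, so that $h(z)=\int\log^+|t|\,\omega_z(dt)$. On the circle $|z|=R$, the function $h$ is even in $\operatorname{Re}z$. It is also concave in $\operatorname{Re}z$, by (A.4) in Appendix A. Its maximum is therefore
$$h(\mathrm iR)=\frac2\pi\int_{1/R}^\infty\frac{\log(Rt)}{1+t^2}\,dt.$$
The derivative of this expression with respect to $\log R$ is $\frac2\pi\arctan R$. Hence $h(\mathrm iR)-\alpha\log R$ is least at $R=\tan(\pi\alpha/2)$. As a function of $\alpha$, the minimum has derivative $-\log R$ and tends to 0 as $\alpha\to0$. Thus $\Gamma=k\gamma(\ell/k)>0$.

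Now apply Proposition 1 and $W/r\le\kappa\le W$. The last assertion follows from $G=\int_0^{\pi/4}\log\cot\theta\,d\theta$. □

For majority, the loss is asymptotically $0.841\ldots$ bits per parent. It persists for approximations with sufficiently small subexponential error; see the remark in Appendix C.

**Example 2.** The loss is not confined to unlikely configurations. Take $\ell=k/2$, no noise, and norm (3) with uniform priors. The maximum on each circle is again on the imaginary axis. By (A.4),
$$F(s)=\frac k2\,\mathbb E\log\frac{\xi^2e^{-s}+\xi'^2e^s}4$$
for independent standard Cauchy variables $\xi,\xi'$. This function is even and convex, so $\Gamma=F(0)$. For the maximum norm, $F(0)$ is the same expression with 2 in place of 4. The optimal rate of the *expected* cancellation is therefore $e^{2G/\pi}/\sqrt2\approx1.267$.

### 3.2. Noisy models

No fixed level of invertible noise removes the exponential loss.

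**Corollary 2.** *In Proposition 1, use the norms (2) or the norms (3). Suppose that $\ell=\sum_iq_i$, where $q_i=P(X_i'=1)$ under some priors for (2), and under the given priors for (3). Then $\Gamma\ge ck$, where $c>0$ depends only on $\delta$. For both tensors and $r\ge k$, the least weight of a real decomposition with at most $r$ terms is $\exp(\Gamma+O_\delta(\sqrt{k\log r}))$.*

*Proof.* The function
$$\Delta_i(t)=\log N_i(1,t)-\log|1-q_i+q_it|$$
is nonnegative. It is at least 1 when $(1,t)$ makes an angle of at most $\delta/e$ with the line orthogonal to $(1-q_i,q_i)$. Under $\omega_{\mathrm i}$ the direction of $(1,t)$ is uniform, so $\int\Delta_i\,d\omega_{\mathrm i}\ge\delta/5$.

Let $z=e^{s+\mathrm i\theta}$ with $0<\theta<\pi$. Since $|t-z|^2\le(1+t^2)(1+|z|^2)$, we have $\omega_z\ge\frac{\sin\theta}{2\cosh s}\,\omega_{\mathrm i}$. Also,
$$|1-q_i+q_iz|\ge(1-q_i+q_ie^s)\cos\tfrac\theta2\ge e^{q_is}\cos\tfrac\theta2.$$
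By the equality case of (A.1),
$$h_i(z)\ge q_is+\log\cos\frac\theta2+\frac{\delta\sin\theta}{10\cosh s}.$$
By (A.3), only $|s|\le s_0(\delta)$ matters. For a small $\theta=\theta(\delta)$, the last two summands then total at least some $c>0$. Summing over $i$ gives $\Gamma\ge ck$. Proposition 1 gives the rest. □

## 4. Decompositions of arbitrary length

Listing the nonzero entries of a deterministic table gives $\kappa=1$. We show that polynomial cancellation permits only a polynomial saving over the binomial number of terms. The lower bound uses a rescaling of the tensor studied in [6].

**Proposition 2.** *Let $2\le\ell\le k-1$ and $B=\binom k\ell$. In the real domain:*

*(A) every decomposition of $\mathcal S(\ell,k)$ satisfies*
$$r\kappa^2\ge\frac B{k+1},\qquad r\sum_j\|\mathcal A_j\|^2\ge B^2,$$
*and every decomposition of $\mathcal T(\ell,k)$ satisfies $r\kappa^2\ge\binom{k-1}{\ell-1}/(4k)$;*

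*(B) for every $K\in[1,B]$, $\mathcal S(\ell,k)$ has a decomposition with*
$$r\le(k+1)^2B/K,\qquad \kappa\le(k+1)^2K,\qquad \sum_j\|\mathcal A_j\|^2\le(k+1)^3KB.$$

Thus the second inequality in (A) is tight up to a polynomial factor over the whole range of $K$.

*Proof.* (A) For real $a,b,R$ we have $|a+\mathrm iRb|^2=a^2+R^2b^2$. Pair (1) with $(1,\mathrm iR)^{\otimes k}$ and apply the Cauchy–Schwarz inequality:
$$B^2R^{2\ell}\le r\sum_j\sum_xR^{2|x|}\mathcal A_j(x)^2\le r\kappa^2(1+R^2)^k.$$
Taking $R=1$ gives the second inequality. For $R^2=\ell/(k-\ell)$, the number $BR^{2\ell}$ is the largest of the $k+1$ terms in the expansion of $(1+R^2)^k$. This gives the first inequality.

Contracting the last index of $\mathcal T(\ell,k)$ with $(-1,1)$ yields $\mathcal S(\ell-1,k-1)$ and at most doubles $\kappa$. The bound for $\mathcal T$ follows.

(B) Apply Lemma 1 of Appendix A with Euclidean norms, for which $h(z)\le\log(1+|z|)$. By Cauchy's estimate, $\mathcal S(\nu,n)$ has a decomposition into $n+1$ terms, each of norm at most
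$$\inf_{R>0}(1+R)^nR^{-\nu}\le(n+1)\binom n\nu.$$
Starting from $\mathcal S(\ell,k)$, expand
$$\mathcal S(\nu,n)=(1,0)\otimes\mathcal S(\nu,n-1)+(0,1)\otimes\mathcal S(\nu-1,n-1)$$
as long as $\binom n\nu>K$, as in Tunstall coding. The binomial coefficients at the leaves lie in $[K/k,K]$ and sum to $B$. Hence there are at most $kB/K$ leaves. Decompose each leaf as above. Terms from different leaves have disjoint supports, and the three bounds follow. □

## 5. Relationship to symmetric decompositions

The constructions for $\mathcal S$ and $\mathcal T$ in [3] use symmetric terms. Comon's question, recalled there, is whether this restriction can increase the rank. We answer the corresponding question for the weight of short decompositions, on the exponential scale. The result covers soft thresholds and parents with more than two states.

**Proposition 3.** *Let $N$ be any norm on $\mathbb R^n$, used for all indices, and let $\varepsilon>0$. There are $\eta,C>0$, independent of $k$, with the following property. If a symmetric tensor of order $k$ has a real decomposition with at most $e^{\eta k}$ terms and weight $W$, then it has a real decomposition $\sum_j\pm a_j^{\otimes k}$ with at most $\binom{k+n-1}{n-1}$ terms and weight at most $Ce^{\varepsilon k}W$.*

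The proof is in Appendix D.

**Example 3.** The bound on the number of terms cannot be dropped. Expand majority in the $2^k$ tensors $(1,\pm1)\otimes\dots\otimes(1,\pm1)$. By Parseval's identity and the Cauchy–Schwarz inequality, the weight in the maximum norm is at most $(\sqrt2)^k$. By Corollary 1, every real decomposition with $k+1$ terms has weight at least $(1.7916\ldots-o(1))^k$.

## 6. Conclusions

Under the assumptions of Corollaries 1 and 2, the instability reported in [3] affects all short real decompositions. Its optimal exponential rate is attained with $k$ terms. For majority, a real decomposition with polynomial cancellation is as long as the full table, up to a polynomial factor. Complex numbers are therefore necessary for a CP decomposition of majority that is both short and stable.

We do not know whether the error term in Proposition 1(B) can be reduced to $O(\log(kr))$. The exact rate of $\kappa$ at intermediate exponential lengths also remains open.

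## References

[1] F. J. Díez, S. F. Galán, An efficient factorization for the noisy MAX, International Journal of Intelligent Systems 18 (2003) 165–177.

[2] P. Savicky, J. Vomlel, Exploiting tensor rank-one decomposition in probabilistic inference, Kybernetika 43 (2007) 747–764.

[3] J. Vomlel, P. Tichavský, Probabilistic inference with noisy-threshold models based on a CP tensor decomposition, International Journal of Approximate Reasoning 55 (2014) 1072–1092.

[4] W. Gautschi, G. Inglese, Lower bounds for the condition number of Vandermonde matrices, Numerische Mathematik 52 (1988) 241–250.

[5] B. Beckermann, The condition number of real Vandermonde, Krylov and positive definite Hankel matrices, Numerische Mathematik 85 (2000) 553–577.

[6] A. Agrachev, K. Kozhasov, A. Uschmajew, Chebyshev polynomials and best rank-one approximation ratio, arXiv:1904.00488.

[7] S. Friedland, L.-H. Lim, Nuclear norm of higher-order tensors, arXiv:1410.6072.

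[8] V. Dimant, D. Galicer, J. T. Rodríguez, The polarization constant of finite dimensional complex spaces is one, arXiv:1908.08107.

[9] M. Baran, Homogeneous extremal function for a ball in $\mathbb R^2$, Annales Polonici Mathematici 71 (1999) 141–150.

[10] P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, Journal of the ACM 53 (2006) 307–323.

[11] L. Hörmander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.

[12] L. N. Childs, Linearizing of $n$-ic forms and generalized Clifford algebras, Linear and Multilinear Algebra 5 (1978) 267–278.

## Appendix A. Auxiliary results

The Poisson formula gives $\int\log|t-\zeta|\,\omega_z(dt)=\log|z-\zeta|$ when $\operatorname{Im}\zeta\le0\le\operatorname{Im}z$. Factoring a nonzero polynomial $p$ and reflecting its roots where necessary, we obtain
$$\log|p(z)|\le\int\log|p(t)|\,\omega_z(dt),\tag{A.1}$$
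with equality if all roots are real.

For the Euclidean norm, the same formula gives $h(z)=\log|z+\mathrm i|$ when $\operatorname{Im}z\ge0$. Hence every $\delta$-regular norm satisfies
$$\big|h(z)-\log^+|z|\big|\le c_0:=\log(2/\delta).\tag{A.2}$$
Under the assumptions of Proposition 1, this gives $F(0)\le c_0k$ and, with $s_0=2c_0/\delta$,
$$F(s)\ge k(\delta|s|-c_0),\qquad \Gamma=\inf_{|s|\le s_0}F(s),\qquad |\Gamma|\le c_0k.\tag{A.3}$$

The first lemma is the classical interpolation at Fekete points.

**Lemma 1.** *For any norms $N_1,\dots,N_n$ on $\mathbb R^2$, there are vectors $a_0,\dots,a_n\in\mathbb R^2$ with $\prod_iN_i(a_m)=1$ and real polynomials $L_0,\dots,L_n$ of degree at most $n$ such that, for all $\nu$ and $z$,*
$$\mathcal S(\nu,n)=\sum_mL_m[\nu]\,a_m^{\otimes n},\qquad |L_m(z)|\le\exp\sum_{i\le n}h_i(z).$$

*Proof.* The symmetric tensors form a space of dimension $n+1$, spanned by the powers $a^{\otimes n}$. On the compact curve $\prod_iN_i(a)=1$, choose points that maximize $|\det(a_0^{\otimes n},\dots,a_n^{\otimes n})|$. By Cramer's rule and homogeneity,
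$$(1,t)^{\otimes n}=\sum_mL_m(t)\,a_m^{\otimes n},\qquad |L_m(t)|\le\prod_iN_i(1,t)\quad(t\in\mathbb R).$$
Compare coefficients of $t^\nu$ and apply (A.1). □

The second lemma uses the standard representation of $\ell_1$ norms by Cauchy variables; see, for example, [10].

**Lemma 2.** *Let $N(\psi)=|\langle f,\psi\rangle|+|\langle g,\psi\rangle|$ be a norm. Put $u=(U,V)=\xi f+\xi'g$, where $\xi,\xi'$ are independent standard Cauchy variables. Then*
$$h(z)=\mathbb E\log|U+zV|=\tfrac12\mathbb E\log\big(U^2+2UV\operatorname{Re}z+V^2|z|^2\big).\tag{A.4}$$
*Let $Z$ be either $\log(|\langle u,\psi\rangle|/N(\psi))$ for a real $\psi\ne0$, or $\log|U+zV|-h(z)$ for a complex $z$. Then $\mathbb Ee^{\tau Z}\le e^{2\tau^2}$ for $|\tau|\le1/2$.*

*Proof.* The variable $\langle u,\psi\rangle/N(\psi)$ is standard Cauchy. In the first case, therefore, $\mathbb EZ=0$ and
$$\mathbb Ee^{\tau Z}=1/\cos(\pi\tau/2)\le e^{2\tau^2}.$$
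By (A.1), the second variable is the $\omega_z$-average of the first over $\psi=(1,t)$. Fubini's theorem and Jensen's inequality give the remaining claims. □

The rank bounds of [3] rest on the fact that a polynomial with distinct real roots has no two consecutive zero coefficients. We need a quantitative statement of the same kind.

**Lemma 3.** *Let $p(z)=\prod_{i=1}^n(U_i+zV_i)$ be nonzero, with $U_i,V_i$ real, and let $0<m<n$. Suppose that*
$$\varphi(s)=\log\max_{|z|=e^s}|p(z)|-ms$$
*has a local minimum at $s_*$. Then there is an index $\nu$ with*
$$|\nu-m|\le\sqrt{n\log(n+1)},\qquad |p[\nu]|\ge\frac{e^{\varphi(s_*)+(m-\nu)s_*}}{n+1}.$$

*Proof.* Rescale $z$ and $p$ so that $s_*=0$ and $\varphi(0)=0$. Put $x=\operatorname{Re}z$ and $y=|z|^2$. Each $|U_i+zV_i|^2$ is a nonnegative affine function of $(x,y)$ on the convex set $y\ge x^2$. Their geometric mean is concave. Maximizing over $x$ shows that
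$$\Psi(y)=\max_{|z|^2=y}|p(z)|^{2/n}$$
is concave.

Let $\alpha=m/n$. We have $\Psi(y)\ge y^\alpha$ near $y=1$, with equality at 1. A supporting line of $\Psi$ at 1 must therefore have slope $\alpha$. So $\Psi(y)\le1-\alpha+\alpha y$ for all $y>0$.

By Hoeffding's lemma, $1-\alpha+\alpha e^t\le e^{\alpha t+t^2/8}$. Cauchy's estimate on the circle $|z|^2=e^t$ then gives
$$|p[\nu]|\le\exp\big(-(\nu-m)t/2+nt^2/16\big).$$
Taking $t=4(\nu-m)/n$, we obtain $|p[\nu]|\le e^{-(\nu-m)^2/n}$. Since $\sum_\nu|p[\nu]|\ge1$, some coefficient has modulus at least $1/(n+1)$. Its index satisfies $(\nu-m)^2\le n\log(n+1)$. □

## Appendix B. Proof of Proposition 1(A)

Choose $|s|\le s_0$ with $F(s)\le\Gamma+1$. Apply Lemma 1 to $N_1,\dots,N_{k-1}$. Since $h_k\ge-c_0$, Cauchy's estimate gives
$$|L_m[\nu]|\le e^{\Gamma+1+c_0}e^{(\ell-\nu)s}.\tag{B.1}$$
Splitting on the last index, we have
$$\mathcal S(\ell,k)=\sum_{m=0}^{k-1}a_m^{\otimes(k-1)}\otimes\big(L_m[\ell],\,L_m[\ell-1]\big),$$
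$$\mathcal T(\ell,k)=\sum_{m=0}^{k-1}a_m^{\otimes(k-1)}\otimes\Big(\sum_{\nu\ge\ell}L_m[\nu],\ \sum_{\nu\ge\ell-1}L_m[\nu]\Big).$$
The bound for $\mathcal S$ follows from (B.1). So does the bound for $\mathcal T$ when $s\ge0$.

When $s<0$, write each tail sum as $L_m(1)$ minus the complementary sum. Apply (B.1) to the complementary sum, and use $|L_m(1)|\le\prod_iN_i(1,1)=1$. □

## Appendix C. Proof of Proposition 1(B)

Put $\lambda=\sqrt{k\log(kr)}$. All implied constants depend only on $\delta$. The tensor has an entry equal to 1, so $W\ge\delta^k$. Since $\Gamma\le c_0k$, the claim is immediate when $\lambda\ge ck$, for any fixed $c=c(\delta)>0$. We may thus assume that $\lambda/k$ is sufficiently small, which also makes $k$ large. Set
$$d=\big\lceil\sqrt{k\log k}\,\big\rceil,\quad n=k-2d-1,\quad m=\ell-d-1,\quad K=\lceil(c_0+14)/\delta\rceil.$$
Then $d=O(\lambda)$ and $0<m<n$.

*Choice of the first $n$ vectors.* For each $s$ in the grid $\frac1k\mathbb Z\cap[-K,K]$, fix $z_s$ with $|z_s|=e^s$ and
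$$\sum_{i\le k}h_i(z_s)-\ell s\ge F(s)-1.$$
Draw independent vectors $u_i=(U_i,V_i)$, $i\le n$, as in Lemma 2 for the norms $N_i$. Let $p(z)=\prod_{i\le n}(U_i+zV_i)$. With positive probability, all of the following hold:

1. $\prod_{i\le n}|\langle u_i,\psi_{ji}\rangle|\le e^{4\lambda}\prod_{i\le n}N_i(\psi_{ji})$ for every term $j$.
2. $\log|p(z_s)|\ge\sum_{i\le n}h_i(z_s)-4\lambda$ for every grid point $s$.
3. $\max_{|z|=1}|p(z)|\le e^{12k}$.

Indeed, Lemma 2 with $\tau=\pm\lambda/k$ shows that each inequality in 1 and 2 fails with probability at most $e^{-2\lambda^2/k}=(kr)^{-2}$. There are $r+2Kk+1$ such inequalities, so their total failure probability is $O(1/k)$. Moreover,
$$\mathbb E\log(1+|U_i|+|V_i|)\le2\,\mathbb E|\xi|^{1/2}<3.$$
By Markov's inequality, condition 3 fails with probability at most $1/4$. Fix vectors that satisfy all three conditions.

*A large coefficient.* Let $\varphi$ be as in Lemma 3. Condition 2 and (A.2) give $\varphi(s)\ge F(s)-O(\lambda)$ on the grid. The maximum modulus of $p$ is nondecreasing in the radius. Moving to the right from a grid point by at most $1/k$ therefore lowers $\varphi$ by at most 1. Hence
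$$\varphi(s)\ge\Gamma-O(\lambda)\qquad(|s|\le K).$$
By (A.3) and condition 3,
$$\varphi(\pm K)\ge14k-O(\lambda)>12k\ge\varphi(0).$$
So $\varphi$ has a local minimum inside $(-K,K)$. Lemma 3 gives an index $\nu$ with $|\nu-m|\le d$ and
$$|p[\nu]|\ge e^{\Gamma-O(\lambda)}.\tag{C.1}$$

*Choice of the remaining vectors.* Take $u_k=(0,1)$ if $\mathcal A=\mathcal S(\ell,k)$, and $u_k=(-1,1)$ if $\mathcal A=\mathcal T(\ell,k)$. In both cases, contraction with $u_k$ leaves $\mathcal S(\ell-1,k-1)$.

We have $0\le\ell-1-\nu\le2d$. Let $\ell-1-\nu$ of the $2d$ vectors $u_{n+1},\dots,u_{k-1}$ be $(0,1)$, and let the others be $(1,0)$. Contraction with them leaves $\mathcal S(\nu,n)$. Therefore
$$\langle\mathcal A,u_1\otimes\dots\otimes u_k\rangle=p[\nu].$$
For $i>n$ we have $|\langle u_i,\psi\rangle|\le(2/\delta)N_i(\psi)$. Together with condition 1, this gives
$$|p[\nu]|\le e^{4\lambda}(2/\delta)^{2d+1}W.$$
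Comparison with (C.1) completes the proof. □

**Remark.** For noise-free majority and the maximum norm, the bound still holds if (1) has entrywise error $\epsilon\le e^{-C'\lambda}$, where $C'$ is a sufficiently large constant. The case $\lambda\ge ck$ is again immediate, since some entry is at least $1/2$.

In the other case, $(U_i,V_i)=\frac12(\xi_i+\xi_i',\,\xi_i-\xi_i')$. Given the absolute values, the signs of all the $U_i$ and $V_i$ are independent and uniform. For each of the $2d+1$ choices of the remaining vectors, the contraction of the error tensor therefore has conditional second moment at most
$$4\epsilon^2\prod_i(U_i^2+V_i^2)=4\epsilon^2|p(\mathrm i)|^2.$$
By Chebyshev's inequality and Lemma 2, with probability $1-o(1)$ all these contractions have modulus at most
$$2\epsilon k\,e^{nh(\mathrm i)+4\lambda}=\epsilon\,e^{\Gamma+O(\lambda)}.$$
Add this event to conditions 1–3. For large $C'$, the error is less than half the bound (C.1), and the last step goes through.

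## Appendix D. Proof of Proposition 3

Let $\mathcal B\subset\mathbb R^n$ be the unit ball of $N$. For a form $q$ with complex coefficients, put $\|q\|_{\mathcal B}=\max_{\mathcal B}|q|$. A form $p$ of degree $k$ defines a linear functional on symmetric tensors by $\langle p,\psi^{\otimes k}\rangle=p(\psi)$. We shall prove that the given tensor $\mathcal A$ satisfies
$$|\langle p,\mathcal A\rangle|\le C(k+1)e^{2\varepsilon k}W\qquad\text{whenever }\|p\|_{\mathcal B}\le1.\tag{D.1}$$

This suffices. By duality, (D.1) bounds the norm of $\mathcal A$ whose unit ball is the convex hull of $\{\pm\psi^{\otimes k}:\psi\in\mathcal B\}$. By Carathéodory's theorem, every boundary point of that hull is a convex combination of at most $\binom{k+n-1}{n-1}$ such tensors. It remains to replace $\varepsilon$ by $\varepsilon/3$.

*Step 1: growth near the polynomial hull.* Let
$$\widehat{\mathcal B}=\{z\in\mathbb C^n:|q(z)|\le\|q\|_{\mathcal B}\text{ for every form }q\}.$$
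Choose $b>0$ with $\mathcal B+[-b,b]^n\subset e^{\varepsilon/2}\mathcal B$. By Bernstein's inequality, a univariate polynomial of degree at most $k$ that is bounded by 1 on $[-b,b]$ is bounded by $e^{k|\zeta|/b}$ at $\zeta\in\mathbb C$. Applying this in each coordinate gives
$$|p(x+w)|\le e^{\varepsilon k}\qquad(x\in\mathcal B,\ w\in\mathbb C^n,\ \|w\|_1<\varepsilon b/2).$$
By homogeneity, the same bound holds for $p(e^{\mathrm i\theta}x+w)$. Taking Fourier coefficients in $\theta$ shows that each homogeneous part of $z\mapsto p(z+w)$ has norm at most $e^{\varepsilon k}$. Consequently $|p|\le(k+1)e^{\varepsilon k}$ on the open set
$$\Omega=\widehat{\mathcal B}+\{w:\|w\|_1<\varepsilon b/2\}.$$

*Step 2: reduction to products of fixed forms.* Let $q_1,\dots,q_n$ be the coordinate functions, scaled to norm 1. The set $\{|q_1|,\dots,|q_n|\le2\}\setminus\Omega$ is compact. At each of its points, some nonconstant form of norm 1 has modulus greater than 1. Hence there are further such forms $q_{n+1},\dots,q_J$ and a number $\rho\in(1,2)$ with
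$$P=\{z:|q_a(z)|<\rho\text{ for all }a\le J\}\subset\Omega.$$
These choices do not depend on $k$ or $p$.

The map $(q_1,\dots,q_J)$ embeds $P$ as a closed complex submanifold of the polydisc of radius $\rho$. By the Oka–Cartan extension theorem [11, Section 7.4], every holomorphic function on such a submanifold extends holomorphically to the polydisc. Since $\rho>1$, the sum of the absolute values of the Taylor coefficients is a continuous seminorm on the holomorphic functions of the polydisc. The open mapping theorem for Fréchet spaces therefore gives
$$p=\sum_\beta c_\beta\,q_1^{\beta_1}\cdots q_J^{\beta_J}\ \text{ on }P,\qquad \sum_\beta|c_\beta|\le C\sup_P|p|\le C(k+1)e^{\varepsilon k}.$$
Comparing homogeneous parts, we may keep only the products of degree $k$. It now suffices to prove $|\langle p,\mathcal A\rangle|\le e^{\varepsilon k}W$ when $p$ is one such product.

*Step 3: linearization.* Each $q=q_a$, of degree $d$, has a square matrix of linear forms $Q$ with $Q(\psi)^d=q(\psi)I$. We recall the classical construction by generalized Clifford algebras (cf. [12]).

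Write $q=\sum_sl_s^d$ with complex linear forms $l_s$. Let $X,Z$ be the $d\times d$ shift and clock matrices, so that $X^d=Z^d=I$ and $ZX=e^{2\pi\mathrm i/d}XZ$. Put
$$E_s=Z^{\otimes(s-1)}\otimes X\otimes I\otimes\dots\otimes I,\qquad Q=\sum_sl_sE_s.$$
Then $E_s^d=I$ and $E_tE_s=e^{2\pi\mathrm i/d}E_sE_t$ for $s<t$. The Gaussian binomial theorem at a primitive root of unity gives $Q^d=qI$.

In particular, $|\det Q(\psi)|\le1$ on $\mathcal B$. Let $D$ bound the sizes of these $J$ matrices. Let $\Lambda\ge2$ bound the operator norms of all products $Q(\psi_1)\cdots Q(\psi_d)$ with $\psi_i\in\mathcal B$.

Split the $k$ indices into blocks, with one block of size $d$ for each factor of degree $d$ in $p$. Define a linear map $\Phi$ on tensors by
$$\Phi(\psi_1\otimes\dots\otimes\psi_k)=\bigotimes_{\text{blocks}}\ \prod_{i\in\text{block}}Q(\psi_i),$$
where each block uses its own $Q$ and the product is taken in index order. Then $\Phi(\psi^{\otimes k})=p(\psi)I$. Since such powers span the symmetric tensors,
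$$\Phi(\mathcal A)=\langle p,\mathcal A\rangle I.\tag{D.2}$$

*Step 4: concentration of singular values.* Let $\psi_1,\dots,\psi_k\in\mathcal B$. The logarithm of a uniformly chosen singular value of $\Phi(\psi_1\otimes\dots\otimes\psi_k)$ is a sum of at most $k$ independent variables, one for each block. Each variable is at most $\log\Lambda$.

Replace each variable by its maximum with $-D\log\Lambda$. The new variable has nonpositive mean. If no value was changed, this follows from the determinant bound. Otherwise its values sum to at most $-D\log\Lambda+(D-1)\log\Lambda<0$.

By Hoeffding's inequality, the proportion of singular values above $e^{\varepsilon k}$ is at most $e^{-2\eta k}$, where
$$\eta=\Big(\frac{\varepsilon}{(D+1)\log\Lambda}\Big)^2.$$
Thus each $\Phi(\mathcal A_j)$ has norm at most $e^{\varepsilon k}\prod_iN(\psi_{ji})$ on a subspace of relative codimension at most $e^{-2\eta k}$. If there are at most $e^{\eta k}$ terms, these subspaces have a common unit vector. Applying (D.2) to it gives $|\langle p,\mathcal A\rangle|\le e^{\varepsilon k}W$. This proves (D.1). □
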